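# A Short Correctness Proof for Learning a Subclass of Tree Rewriting Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Church-Rosser tree rewriting system, congruent trees have a common reduct. Jayasrirani, Thomas, Nagar and Robinson showed that, when there are finitely many congruence classes, the equivalent reduced system can be learned from membership queries. We prove their theorem by one induction on height, using only the definitions. The argument also gives the existence and uniqueness of the reduced system, and shows that the last phase of their algorithm is unnecessary. We count the queries exactly and correct their estimate of this number.

**Keywords:** Tree rewriting, Church-Rosser property, reduced systems, membership queries.

## 1 Introduction

A tree rewriting system computes by exchanging subtrees according to a set of rules. The Church-Rosser property guarantees that a congruence class contains at most one irreducible tree, which can then serve as the name of the class [5, 11].

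Query learning asks how such a description can be recovered from a teacher's answers. Angluin [1] learned finite automata by maintaining a representative string for each state. Siromoney, Thomas, Subramanian and Dare [12] learned Church-Rosser Thue systems with finite quotient from queries about congruence classes. Jayasrirani, Thomas, Nagar and Robinson [7] extended this to trees. Their main result [7, Theorems 4.1–4.3] says that the learned system is equivalent to the unknown one, is Church-Rosser, and after pruning is the unique reduced system with these properties. Their proof passes through four lemmas. It also uses two lemmas stated without proof, one on the existence and uniqueness of reduced systems and one on transferring the Church-Rosser property.

Several related methods are well known. Froidure and Pin [3] enumerate a finite semigroup so that each product examined gives a new representative or a relation. The correctness proof uses the short-lex order (see also [8]). Kozen [9] and Fülöp and Vágvölgyi [4] relate ground rewriting systems to tree automata. Métivier [10] proved the uniqueness of reduced convergent systems for a given reduction order, and Snyder [13] studied the ground case. Hirokawa, Middeldorp, Sternagel and Winkler [6] give modern proofs of their results.

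In this paper we prove the theorem of [7] without appeal to any of these results. The learner is that of [7], arranged in one pass as in [3]. Bottom-up evaluation comes from automata theory, and the principle that normal forms determine a reduced system comes from [6, 10]. Our contribution is the proof that joins them. One induction identifies the irreducible trees, shows that the learned rules lower height, and reduces every tree to its representative. The theorems then take a few lines each. We need no order on trees of equal height, no termination theorem for rewriting, no confluence criterion and no interreduction.

One further claim of [7], that the number of queries is linear in the number of classes, is false. We disprove it and give the correct polynomial count.

## 2 Preliminaries

Let $\Sigma$ be a finite ranked alphabet with at least one constant, and let $r(f)$ be the arity of $f\in\Sigma$.

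**Definition 2.1.** The set $T_\Sigma$ of *trees* is the least set containing $f(t_1,\dots,t_k)$ whenever $f\in\Sigma$, $k=r(f)\ge0$ and $t_1,\dots,t_k\in T_\Sigma$. The $t_i$ are the *children* of this tree. Its *subtrees* are the tree itself and the subtrees of its children.

**Definition 2.2.** A constant has *height* $0$, and $hg(f(t_1,\dots,t_k))=1+\max_i hg(t_i)$ for $k\geq1$. We call $t$ *lower* than $s$ if $hg(t)<hg(s)$.

Allowing the variables $X=\{x_1,x_2,\dots\}$ as leaves gives the set $T_\Sigma(X)$. An *instance* of a member of $T_\Sigma(X)$ is obtained by substituting trees for its variables.

## 3 Tree Replacement Systems

**Definition 3.1.** A *tree rewriting system* $T$ is a set of *rules* $(s,t)$ with $s,t\in T_\Sigma(X)$ and $s\ne t$. It is *ground* if its rules have no variables. A *step* replaces a subtree which is an instance of either side of a rule by a corresponding instance of the other side. Trees joined by a sequence of steps are *congruent*. Systems with the same congruence classes are *equivalent*.

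**Definition 3.2.** A step is a *reduction*, written $\Rightarrow_T$, if the new subtree is lower than the one it replaces. We write $\Rightarrow_T^*$ for zero or more reductions and $\Rightarrow_T^+$ for one or more. The trees admitting no reduction are *irreducible* and form the set $IRR(T)$.

**Definition 3.3.** $T$ is *Church-Rosser* if for any congruent trees $s,t$ there is a tree $u$ with $s\Rightarrow_T^*u$ and $t\Rightarrow_T^*u$.

**Definition 3.4.** A ground system $T$ is *reduced* if $t\in IRR(T)$ and $s\in IRR(T-\{(s,t)\})$ for each $(s,t)\in T$.

We use two immediate consequences of the definitions.

**(A)** *If the children of $s$ are irreducible and $s\Rightarrow_T^+t$, then $t$ is lower than $s$.* The first reduction must be at the root, and no reduction increases height.

**(B)** *If $T$ is Church-Rosser and $s$ is congruent to an irreducible tree $t$, then $s\Rightarrow_T^*t$.* Their common reduct can only be $t$. In particular, congruent irreducible trees are equal.

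The following remarks explain two conventions which the statement of [7] requires. They are not used in the proofs.

**Remark 3.1.** As printed, [7, Definition 3.3] compares the heights of the whole trees, rather than of the exchanged subtrees. The worked example of [7] would then not be Church-Rosser, since its congruent trees $a(b(c),b(c))$ and $c$ would both be irreducible.

Our convention excludes no system, because a system which is Church-Rosser in the printed sense is so in ours. The conventions agree if all arities are at most one. If some $f$ has larger arity, no finite ground system with finitely many classes is Church-Rosser in the printed sense: $f(t,\dots,t)$ would be irreducible for every sufficiently high $t$.

**Remark 3.2.** Classes are taken in $T_\Sigma$. In $T_\Sigma(X)$ a Church-Rosser system always has infinitely many classes, since the variables are irreducible. For ground systems, equivalence and the Church-Rosser property carry over to $T_\Sigma(X)$, because steps act independently inside the maximal variable-free subtrees.

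The unknown system may have variables, but uniqueness must be understood among ground systems. For example, over a unary symbol $b$ and a constant $c$, the equivalent Church-Rosser systems $\{(b(x_1),c)\}$ and $\{(b(c),c)\}$ are both reduced in the sense of [7].

## 4 Procedure for Learning the Reduced Church-Rosser System

Let $T$ be an unknown Church-Rosser system with finitely many congruence classes $L_1,\dots,L_n$. It need not be finite, ground or reduced. As in [7], the answer $q(s)$ to a *membership query* tells which class contains $s$. The learner knows $\Sigma$. It must find $IRR(T)$ and the reduced Church-Rosser ground system equivalent to $T$. We do not assume that this system exists or is unique.

### Learning Procedure

The learner keeps a set $N$ of representatives and a set $S$ of rules. In stage $h=0,1,2,\dots$ it queries the trees of height $h$ whose children all lie in $N$. A tree from a new class joins $N$. Any other tree becomes the left side of a rule, whose right side is the representative of its class.

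### An example run

Let $a,b,c$ have arities $2,1,0$, let $x$ be a variable, and take
$$T=\{(b(b(x)),x),\ (a(c,x),x),\ (a(x,c),x),\ (a(x,x),c)\}.$$
Steps preserve the parity of the number of $b$'s, and each tree reduces to $c$ or $b(c)$. So $T$ is Church-Rosser with two classes.

| Stage | Added to $N$ | Added to $S$ |
|---|---|---|
| 0 | $c$ | none |
| 1 | $b(c)$ | $(a(c,c),c)$ |
| 2 | none | $(b(b(c)),c)$, $(a(c,b(c)),b(c))$, $(a(b(c),c),b(c))$, $(a(b(c),b(c)),c)$ |

### Learning Algorithm

```
begin
    N = ∅;  S = ∅;  h = 0
    repeat
        for each tree s of height h with all children in N (in any order) do
            ask for q(s) and store it
            if q(s) = q(t) for some t in N
                then S = S ∪ {(s,t)}
                else N = N ∪ {s}
        h = h + 1
    until the stage just completed added nothing to N
    output N and S
end.
```

The members of $N$ lie in different classes, so there are at most $n+1$ stages. If stage $h$ adds nothing to $N$, then $N$ has no tree of height $h$ or more, and later stages would have nothing to query. We may therefore regard every stage as performed. Each tree with all children in the final set $N$ is queried exactly once.

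The algorithms of [7] compute the same two sets in succession. They build $N$ in order of height, stopping when every class is represented. They then pair each tree outside $N$ whose children lie in $N$ with its representative. Finally they delete every rule whose left side contains the left side of another rule. Theorem 4.2 shows that nothing is deleted, so our results apply to those algorithms as well. We omit their formal empty tree, which adds one class and one query.

### Correctness of the Learning Algorithm

The two sides of each rule of $S$ are $T$-congruent. Hence steps of $S$ preserve $T$-classes.

**Lemma 4.1.** *$N=IRR(T)$, every rule of $S$ has its right side lower than its left side, and every tree reduces by $S$ to a member of $N$.*

*Proof.* We show by induction on $h$ that at the end of stage $h$:

1. $N\subseteq IRR(T)$;
2. $t$ is lower than $s$ for each $(s,t)\in S$;
3. for every tree $u$ of height at most $h$ there is $t\in N$ with $u\Rightarrow_S^*t$.

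These statements are vacuous before stage $0$. Assume that they hold before stage $h$. Every tree queried in stage $h$ then has $T$-irreducible children, so (A) applies to it.

For (1), let $s$ be added to $N$. If $s\Rightarrow_Ts'$, then $s'$ is lower than $s$ by (A). By the induction hypothesis (3), their class already had a representative, so $s$ would not have been added. Hence $s$ is irreducible.

For (2), let $(s,t)$ be added to $S$. Then $s\neq t$, and $t$ is irreducible by (1). So $s\Rightarrow_T^+t$ by (B), and $t$ is lower than $s$ by (A).

For (3), reduce the children of $u$ to members of $N$ by the induction hypothesis. If the resulting tree has height less than $h$, apply the hypothesis again. Otherwise it was queried in stage $h$. It then belongs to $N$ or, by (2), reduces to a member of $N$ in one step.

This completes the induction. Finally, a $T$-irreducible tree is congruent to a member of $N$ by (3), and equals it by (1) and (B). □

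**Theorem 4.1.** *$S$ is equivalent to $T$ and is Church-Rosser.*

*Proof.* We have noted that $S$-congruent trees are $T$-congruent. By Lemma 4.1, two $T$-congruent trees reduce by $S$ to members of $N$. These members lie in the same class, so they coincide. This gives both assertions. □

**Theorem 4.2.** *$S$ is reduced.*

*Proof.* By Lemma 4.1, a reduction by a rule of $S$ must replace its left side. The left sides are pairwise distinct and lie outside $N$. By construction $N$ is closed under subtrees, and it contains all right sides and all children of left sides. So no right side contains a left side, and no left side contains that of another rule. □

**Theorem 4.3.** *If $R$ is a reduced Church-Rosser ground system equivalent to $T$, then $S=R$.*

*Proof.* The learner sees only the classes, so its run for $T$ is also a run for $R$. Lemma 4.1 therefore gives $IRR(R)=N$.

Let $(s,t)\in S$. The tree $s$ is outside $N$ and its children are in $N$, so $R$ reduces it at the root. Thus $s$ is a side of a rule of $R$. Right sides of $R$ lie in $N$, so this rule is $(s,t')$ with $t'\in N$. Both $t$ and $t'$ represent the class of $s$, so $t'=t$. Hence $S\subseteq R$.

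Suppose that $(s,t)\in R-S$. Since $R$ is reduced and $S\subseteq R-\{(s,t)\}$, both $s$ and $t$ are $S$-irreducible. By Theorem 4.1 and (B) they are equal, contrary to Definition 3.1. □

Thus exactly one reduced Church-Rosser ground system is equivalent to $T$, and the learner outputs it together with its irreducible trees.

### Time Analysis

By Lemma 4.1, $N$ has $n$ members. The learner therefore asks exactly
$$Q=\sum_{f\in\Sigma}n^{r(f)}$$
queries. Each query contributes one representative or one rule to the output.

Let $k$ be the largest arity. Store each tree as its root symbol, its height and pointers to its children, and charge the oracle unit time as in [7]. Each of the at most $n+1$ stages scans at most $Q$ tuples, so the time is $O(n(k+1)Q)$. This is polynomial in $n$ and $|\Sigma|$ for bounded arity, and is always polynomial in the size of the output.

In [7] it is claimed that $1+m(n+2)$ queries suffice to find the irreducible trees, where $m$ is the number of trees of height one. It is also claimed that the time is polynomial in the arities. When $k=1$ our count confirms the bound, since then $Q\le m(n+1)$. In general no learner meets either claim, as the standard adversary argument for singletons [2] shows.

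**Proposition 4.1.** *Let $\Sigma=\{a,b,c,d\}$ have arities $k,1,0,0$, where $k\ge2$, and let $n\ge3$. A deterministic learner which finds $IRR(T)$ for every Church-Rosser system with $n$ classes needs at least $(n-2)^k-1$ queries in the worst case.*

*Proof.* Put $U=\{c,b(c),\dots,b^{n-3}(c)\}$. For each of the $(n-2)^k$ trees $w=a(u_1,\dots,u_k)$ with all $u_i\in U$, put $F_w=U\cup\{w,d\}$ and
$$T_w=\{(s,d): s\notin F_w\text{ and all children of }s\text{ lie in }F_w\}.$$
No step applies to a member of $U\cup\{w\}$, since none of its subtrees is a side of a rule.

Every tree outside $F_w$ reduces to $d$, by induction on height. Indeed, such a tree is not a constant. After its children outside $F_w$ are reduced to $d$, it is still outside $F_w$, because no member of $F_w$ has $d$ as a child. One more reduction gives $d$.

Hence $T_w$ is Church-Rosser and $IRR(T_w)=F_w$. Its classes are the $n-1$ singletons from $U\cup\{w\}$ and the class of $d$. Give the classes of $d$ and of the members of $U$ numbers independent of $w$. The answer to a query $s$ is then the same for all $w\ne s$, and we let the oracle always give this answer. After fewer than $(n-2)^k-1$ queries, two choices of $w$ remain consistent with all answers, and their sets $F_w$ differ. □

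## Conclusion

The learning theorem of [7] follows from a single invariant of the learner: after stage $h$, its representatives are irreducible and its height-lowering rules take every tree of height at most $h$ to one of them. The rules form a reduced system as soon as they are found. Uniqueness follows because equivalent systems give the learner the same answers.
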